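# Short proofs of the ordering of tomographic rate functions and the Wasserstein separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grootveld, Maloney, Pollack and Wu showed that the rate functions of pretty good measurement tomography, of the protocol of Haah et al., and of Keyl's protocol are ordered, and that they merge as a weight parameter grows. They also separated the first protocol from the last in Wasserstein sample complexity. We give short, self-contained proofs of both theorems. One Laplace estimate yields all the rate functions, including at singular states. Their ordering and common limit follow because the top eigenvalue of a positive matrix lies between a diagonal entry and the trace. For the separation, a shrunken copy of the state space replaces random purification. This improves the constant and gives a lower bound at every true state.

## 1 Introduction

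A tomography protocol $\mathfrak T$ measures $n$ copies of an unknown state $\rho$ on $\mathbb C^d$ and reports an estimate $\sigma$. Its *sample complexity* $N_{\mathfrak T}(\rho,\mathrm{dist},\varepsilon,\delta)$ is the least $n\ge1$ for which $\mathrm{dist}(\sigma,\rho)\ge\varepsilon$ has probability at most $\delta$. Its *rate function* $I(\sigma\|\rho)$ is the exponent at which estimates near $\sigma$ become unlikely as $n\to\infty$.

Grootveld, Maloney, Pollack and Wu [GMPW26b] compared three protocols by these criteria: Keyl's protocol [Key06], the protocol of Haah et al. [HHJ+17], and the pretty good measurement (PGM). They equipped the last two with a weight $\beta>0$, where $\beta=1$ gives the original versions. Their first main result is the following.

**Theorem 1.1 (Ordering of the rate functions).** *Each of the three protocols satisfies a large deviation principle. For all states $\sigma,\rho$ and all $\beta>0$,*
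$$I^{\rm PGM}_\beta(\sigma\|\rho)\le I^{\rm Haah}_\beta(\sigma\|\rho)\le I^{\rm Keyl}(\sigma\|\rho),$$
*and the first two quantities converge to the third as $\beta\to\infty$.*

Their second concerns $m$ qubits and the normalized Wasserstein distance of [DMTL21],
$$\overline W_1(\sigma,\rho):=\frac1{2m}\inf\Big\{\sum_{i=1}^m\|X_i\|_1:\ \sigma-\rho=\sum_{i=1}^mX_i,\ X_i=X_i^\dagger,\ \operatorname{Tr}_iX_i=0\Big\}.\tag{1}$$
Here the PGM has $\beta=1$ and the Hilbert–Schmidt prior, as in [GMPW26b, Section 6].

**Theorem 1.2 (Separation).** *Let $m\ge1$, $d=2^m$ and $\tau=\mathbb 1/d$. Suppose that $0<\varepsilon\le1/16$, $0<\delta<1$ and $\log(1/\delta)\ge4d^2\log(2d/\varepsilon)$. Then*
$$\frac{N_{\rm PGM}(\tau,\overline W_1,\varepsilon,\delta)}{N_{\rm Keyl}(\tau,\overline W_1,\varepsilon,\delta)}\ \ge\ \frac{\varepsilon m}{16}\ \ge\ \frac{\varepsilon\log d}{32}.$$

The last expression is the bound in [GMPW26b]. We reprove both theorems, with three simplifications.

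- **The rate functions.** The original argument proves large deviation principles conditional on the Young diagram, combines them with the one for the diagram, and then contracts. It makes a separate asymptotic estimate for each protocol. We apply one elementary lemma to the joint law of the outcomes.
- **Their comparison.** The original argument uses monotonicity of Rényi divergences, log-majorization and a limit theorem of Audenaert and Datta. We derive the ordering and both limits from one identity and one two-sided bound.
- **The PGM lower bound.** The original argument imports the random-purification representation of [PSTW25] and integrates over a cap of pure states. We use the definition of the PGM, Cauchy–Schwarz and the scaling of Lebesgue measure.

Section 2 defines three divergences and states their comparison, Proposition 2.1, which is proved in Appendix B. Section 3 proves the Laplace estimate. Sections 4 and 5 use it to identify the divergences as rate functions, which completes Theorem 1.1. Section 6 proves Theorem 1.2. Only textbook facts are used without proof.

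### 1.1 Related Work

Keyl [Key06] found the rate function of his protocol, and [GMPW26a] shows that it is optimal among consistent covariant protocols. Grootveld [Gro26] treated a discretized version by the method of types. Liu and Hayashi [LH26] handle singular states in that setting by rank-preserving approximation. Lemma 3.1 uses both of these ideas.

The other rate functions are due to [GMPW26b]. The variational formula for the PGM rate appears in the proof of Theorem 5.1 there. The proof of Theorem 5.2 there already estimates a joint density for one protocol, and our Lemma 5.1 adapts its treatment of the normalizing constant. Exterior powers were applied to limits like that in Proposition 2.1 by Audenaert and Datta [AD15] and by Audenaert and Hiai [AH14].

For the separation, the bound on Keyl's protocol is the argument of [GMPW26b]. We include the proof from [DMTL21] of the case of Marton's inequality that it needs. The device of shrinking a convex body comes from Blum and Kalai's analysis of universal portfolios [BK99].

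## 2 Preliminaries

Let $\mathcal D_d$ be the set of states on $\mathbb C^d$ and $\mathcal P_d^\downarrow$ the set of nonincreasing probability vectors of length $d$. For such a vector or a partition $y$, put $y_{d+1}=0$ and let $\ell(y)$ count the nonzero entries. We write $H$ and $S$ for the Shannon and von Neumann entropies, $D$ for relative entropy, and $\Delta_k$ for the $k$th leading principal minor.

Logarithms are natural, $0^0=1$, and logarithms with coefficient zero are omitted from sums. For $t_1,\dots,t_d\ge0$ we then have
$$\prod_i t_i^{y_i}=\prod_k(t_1\cdots t_k)^{y_k-y_{k+1}}.\tag{2}$$

### 2.1 Divergences

Fix $\rho\in\mathcal D_d$. Given a state $\sigma=U\operatorname{diag}(x)U^\dagger$ with $x\in\mathcal P_d^\downarrow$, let $a_1\ge\dots\ge a_d$ be the eigenvalues of $A:=\sigma^{\beta/2}\rho\,\sigma^{\beta/2}$. In the notation of [GMPW26b], set
$$\begin{aligned}
I_{\beta,\beta}(\sigma\|\rho)&:=-(1+\beta)\log\sum_ia_i^{1/(1+\beta)},\\
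I_{\beta,\infty}(\sigma\|\rho)&:=\sum_ix_i\log\big(x_i^{1+\beta}/a_i\big),\\
D_R(\sigma\|\rho)&:=-H(x)-\sum_k(x_k-x_{k+1})\log\Delta_k(U^\dagger\rho U).
\end{aligned}$$
The value $+\infty$ is allowed. The choice of $U$ does not matter, since $\sigma$ determines the span of the first $k$ columns whenever $x_k>x_{k+1}$.

It is easier to work with exponentials. For $y\in\mathcal P_d^\downarrow$ define
$$F_\beta(y,\sigma):=e^{(1+\beta)H(y)}\prod_ia_i^{y_i},\qquad G(y,U):=e^{H(y)}\prod_k\Delta_k(U^\dagger\rho U)^{y_k-y_{k+1}}.$$
Then
$$e^{-I_{\beta,\beta}}=\max_yF_\beta(y,\sigma),\qquad e^{-I_{\beta,\infty}}=F_\beta(x,\sigma),\qquad e^{-D_R}=G(x,U).\tag{3}$$
The last two identities restate the definitions. The first is the weighted AM–GM inequality
$$\prod_{i:\,y_i>0}\big(a_i^{1/(1+\beta)}/y_i\big)^{y_i}\le\sum_ia_i^{1/(1+\beta)},$$
with equality at $y_i\propto a_i^{1/(1+\beta)}$. If $A=0$, both sides vanish.

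**Proposition 2.1.** *For all $\sigma,\rho\in\mathcal D_d$ and $\beta>0$ we have $I_{\beta,\beta}\le I_{\beta,\infty}\le D_R$. Both $I_{\beta,\beta}$ and $I_{\beta,\infty}$ tend to $D_R$ as $\beta\to\infty$.*

The proof is in Appendix B and uses nothing beyond this point.

### 2.2 Schur–Weyl duality

Let $\lambda$ range over the partitions of $n$ with at most $d$ parts, and put $\bar\lambda=\lambda/n$. There are at most $(n+1)^d$ of them. Schur–Weyl duality [FH91] gives
$$(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal P_\lambda\otimes\mathcal Q_\lambda,\qquad X^{\otimes n}=\bigoplus_\lambda\mathbb 1\otimes q_\lambda(X),$$
where $q_\lambda$ is the irreducible polynomial representation with highest weight $\lambda$. Let $\phi_\lambda$ be a unit highest-weight vector and $s_\lambda=\operatorname{Tr}q_\lambda$.

We use the following standard facts, recalled in Appendix A. In them $X\ge0$ has eigenvalues $t_1\ge\dots\ge t_d$.
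$$\dim\mathcal Q_\lambda\le(n+1)^{d(d-1)/2},\qquad(n+1)^{-d^2}e^{nH(\bar\lambda)}\le\dim\mathcal P_\lambda\le e^{nH(\bar\lambda)},\tag{4}$$
$$\prod_it_i^{\lambda_i}\le s_\lambda(X)\le\dim\mathcal Q_\lambda\prod_it_i^{\lambda_i},\tag{5}$$
$$\langle\phi_\lambda|q_\lambda(X)|\phi_\lambda\rangle=\prod_k\Delta_k(X)^{\lambda_k-\lambda_{k+1}}.\tag{6}$$

We write $f\doteq g$ if $e^{-o(n)}g\le f\le e^{o(n)}g$, uniformly in $\lambda$ and in the measurement outcome. The parameters $d,\beta$ and the prior are held fixed.

## 3 Quantum state tomography

Each protocol below first measures the label $\lambda$. It then measures $\mathcal Q_\lambda$ with a POVM $M_\lambda(z)\,d\mu_{\ell(\lambda)}(z)$, where $\mu_1,\dots,\mu_d$ are fixed Borel probability measures on a compact metric space $\mathcal Z$. It reports $\sigma=\Phi(\bar\lambda,z)$, where $\Phi:\mathcal P_d^\downarrow\times\mathcal Z\to\mathcal D_d$ is continuous. The pair $(\lambda,z)$ therefore has density
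$$w_\lambda(z)=\dim\mathcal P_\lambda\,\operatorname{Tr}\big[M_\lambda(z)q_\lambda(\rho)\big].$$
Except in Section 5.1, the $\mu_r$ are all equal and have full support.

Let $\mathbb P_n$ be the law of $\sigma$. The protocol satisfies a *large deviation principle* with *rate function* $I$ if $I$ is lower semicontinuous and
$$\limsup_n\tfrac1n\log\mathbb P_n(C)\le-\inf_CI,\qquad\liminf_n\tfrac1n\log\mathbb P_n(O)\ge-\inf_OI\tag{7}$$
for all closed $C$ and open $O$ in $\mathcal D_d$.

**Lemma 3.1 (Laplace estimate).** *Suppose that $w_\lambda(z)\doteq F(\bar\lambda,z)^n$, where*
$$F(y,z)=e^{cH(y)}\prod_kg_k(y,z)^{y_k-y_{k+1}}.$$
*Here $c$ is a constant, the $g_k\ge0$ are continuous, and at each point $g_{k+1}>0$ implies $g_k>0$. Then (7) holds for*
$$J(\sigma):=-\log\sup\{F(y,z):\Phi(y,z)=\sigma,\ z\in\operatorname{supp}\mu_{\ell(y)}\},$$
*where $\sup\emptyset=0$. If every $\mu_r$ has full support, then $J$ is lower semicontinuous and so is the rate function.*

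*Proof.* On the event $\sigma\in C$, the density is almost everywhere at most $e^{o(n)-n\inf_CJ}$. There are at most $(n+1)^d$ labels, so the upper bound follows.

For the lower bound, take $(y,z)$ and $u$ with $\Phi(y,z)\in O$, $z\in\operatorname{supp}\mu_r$ and $F(y,z)>u>0$, where $r=\ell(y)$. The factor $g_r$ has exponent $y_r>0$, so $g_1,\dots,g_r$ are all positive at $(y,z)$. On the set $\{(y',z'):\ell(y')\le r\}$ the other factors equal $1$. The restriction of $F$ to this set is therefore continuous at $(y,z)$.

Put $\lambda_i=\lfloor ny_i\rfloor$ for $i\ge2$ and place the remaining boxes in the first row. Then $\bar\lambda\to y$, and $\ell(\lambda)=r$ for large $n$. Hence $z$ has a neighborhood $V$ on which $F(\bar\lambda,\cdot)>u$ and $\Phi(\bar\lambda,\cdot)\in O$ for all large $n$. This gives $\mathbb P_n(O)\ge e^{-o(n)}\mu_r(V)u^n$ with $\mu_r(V)>0$, which proves the lower bound.

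Finally, $t^s=\inf_{\eta>0}(t+\eta)^s$ is upper semicontinuous on $[0,\infty)^2$, so $F$ is upper semicontinuous. With full supports, each sublevel set $\{J\le v\}=\Phi(\{F\ge e^{-v}\})$ is then compact. ∎

## 4 Rate functions for seed-induced protocols

A *seed* is a state $K_\lambda$ on $\mathcal Q_\lambda$. The protocol it induces uses Haar measure on $\mathcal Z=\mathrm U(d)$, with
$$M_\lambda(U)=\dim\mathcal Q_\lambda\;q_\lambda(U)K_\lambda q_\lambda(U)^\dagger,\qquad\Phi(y,U)=U\operatorname{diag}(y)U^\dagger.$$
By (4),
$$w_\lambda(U)\doteq e^{nH(\bar\lambda)}\operatorname{Tr}\big[K_\lambda q_\lambda(U^\dagger\rho U)\big].\tag{8}$$
The constraint $\Phi(y,U)=\sigma$ forces $y$ to be the spectrum $x$ of $\sigma$.

### 4.1 Keyl's Protocol

The seed is $K_\lambda=|\phi_\lambda\rangle\langle\phi_\lambda|$.

**Theorem 4.1.** *Keyl's protocol has rate function $I^{\rm Keyl}=D_R$.*

*Proof.* By (6) and (8), $w_\lambda(U)\doteq G(\bar\lambda,U)^n$. Lemma 3.1 applies with $g_k=\Delta_k(U^\dagger\rho U)$, because principal submatrices of a positive definite matrix are positive definite. Now use (3). ∎

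### 4.2 Haah's Protocol

The seed is $q_\lambda(\operatorname{diag}(\bar\lambda)^\beta)$ divided by its trace.

**Theorem 4.2.** *The weighted Haah protocol has rate function $I^{\rm Haah}_\beta=I_{\beta,\infty}$.*

*Proof.* Put $\sigma=\Phi(\bar\lambda,U)$. By (5), $s_\lambda(\sigma^\beta)\doteq e^{-n\beta H(\bar\lambda)}$ and $s_\lambda(A)\doteq\prod_ia_i^{\lambda_i}$. So (8) becomes
$$w_\lambda(U)\doteq e^{nH(\bar\lambda)}\frac{s_\lambda(A)}{s_\lambda(\sigma^\beta)}\doteq F_\beta(\bar\lambda,\sigma)^n.$$
By (2), Lemma 3.1 applies with $g_k=a_1\cdots a_k$. Now use (3). ∎

## 5 Rate functions for pretty good measurements

Let $\mu$ be a unitarily invariant probability measure on $\mathcal D_d$ of full support. Equivalently, its spectral law has full support in $\mathcal P_d^\downarrow$. The weighted PGM is the POVM
$$\Omega^{-1/2}(\sigma^\beta)^{\otimes n}\Omega^{-1/2}\,d\mu(\sigma),\qquad\Omega:=\int(\sigma^\beta)^{\otimes n}d\mu(\sigma)>0.\tag{9}$$
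By Schur's lemma, $\Omega$ is a scalar on each block. So (9) has the form of Section 3, with $\mathcal Z=\mathcal D_d$, $\Phi(y,\sigma)=\sigma$ and
$$M_\lambda(\sigma)=\frac{\dim\mathcal Q_\lambda}{Z_\lambda}\,q_\lambda(\sigma^\beta),\qquad Z_\lambda:=\int s_\lambda(\sigma^\beta)\,d\mu(\sigma).\tag{10}$$

**Lemma 5.1.** *Let $\mu$ be any probability measure on $\mathcal D_d$ whose support contains all states of rank at most $r$. Then $Z_\lambda\doteq e^{-n\beta H(\bar\lambda)}$ for $\ell(\lambda)\le r$.*

*Proof.* By (5), $Z_\lambda\doteq\int\prod_ix_i^{\beta\lambda_i}d\mu(\sigma)$. The integrand is at most $e^{-n\beta H(\bar\lambda)}$ because $D(\bar\lambda\|x)\ge0$.

Fix $t\in(0,1)$, and let $u$ be the uniform distribution on the first $r$ coordinates. On the operator-norm ball of radius $t/d$ about $\operatorname{diag}((1-t)\bar\lambda+tu)$, Weyl's inequality gives $x_i\ge(1-t)\bar\lambda_i$ for all $i$.

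All balls of this radius centered in $\operatorname{supp}\mu$ have mass at least some $c_t>0$. Indeed, finitely many balls of half the radius, centered in the support, cover it, and each large ball contains one of them. So the integral is at least $c_t(1-t)^{\beta n}e^{-n\beta H(\bar\lambda)}$. Since $t$ is arbitrary, the claim follows. ∎

**Theorem 5.2.** *The weighted PGM has rate function $I^{\rm PGM}_\beta=I_{\beta,\beta}$.*

*Proof.* By (4), (5) and Lemma 5.1,
$$w_\lambda(\sigma)\doteq e^{nH(\bar\lambda)}\frac{s_\lambda(A)}{Z_\lambda}\doteq F_\beta(\bar\lambda,\sigma)^n.\tag{11}$$
Apply Lemma 3.1 with $g_k=a_1\cdots a_k$. This time $y$ is unconstrained, so (3) gives $J=I_{\beta,\beta}$. ∎

Theorems 4.1, 4.2 and 5.2, together with Proposition 2.1, prove Theorem 1.1.

### 5.1 The weak-Schur sampling Hilbert–Schmidt PGM

We also recover the remaining protocol studied in [GMPW26b], a weighted form of the one in [PSTW25]. In block $\lambda$ it uses (10) with prior $\mu_{\ell(\lambda)}$. Here $\mu_r$ is the law of the reduced state of a uniformly random unit vector in $\mathbb C^d\otimes\mathbb C^r$. Its support is the set of states of rank at most $r$.

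**Theorem 5.3.** *The rate function of this protocol equals $I_{\beta,\beta}(\sigma\|\rho)$ if $\operatorname{rank}\sigma\le\operatorname{rank}\rho$, and $+\infty$ otherwise.*

*Proof.* Estimate (11) still holds, so (7) holds for
$$J(\sigma)=-\log\sup\{F_\beta(y,\sigma):\ell(y)\ge\operatorname{rank}\sigma\}.$$
Let $E$ be the set of $\sigma$ with $\operatorname{rank}A=\operatorname{rank}\sigma$, that is, with $\operatorname{supp}\sigma\cap\ker\rho=\{0\}$. Since $F_\beta(y,\sigma)>0$ requires $\ell(y)\le\operatorname{rank}A$, we have $J=\infty$ off $E$. On $E$ the maximizer in (3) is admissible, so $J=I_{\beta,\beta}$.

A generic subspace of dimension at most $\operatorname{rank}\rho$ meets $\ker\rho$ trivially. Hence the closure of $E$ is $\{\sigma:\operatorname{rank}\sigma\le\operatorname{rank}\rho\}$. As $e^{-I_{\beta,\beta}}$ is continuous, the claimed rate function is lower semicontinuous and has the same infimum as $J$ on every open set. It is also at most $J$, so it satisfies (7). ∎

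Theorem 1.1 holds for this PGM too, since $I_{\beta,\infty}=D_R=\infty$ when $\operatorname{rank}\sigma>\operatorname{rank}\rho$.

## 6 Separation of sample complexity in Wasserstein distance

Let $d=2^m$ and $\tau=\mathbb 1/d$. The PGM is now (9) with $\beta=1$ and $\mu$ the Hilbert–Schmidt measure. This is normalized Lebesgue measure on the $(d^2-1)$-dimensional convex body $\mathcal D_d$ [ŻS01].

**Lemma 6.1 (Upper bound for Keyl's protocol).** *If the true state is $\tau$, then for all $n\ge1$ and $\varepsilon>0$,*
$$\mathbb P_n^{\rm Keyl}\big[\overline W_1(\sigma,\tau)\ge\varepsilon\big]\le(n+1)^{d^2}e^{-2nm\varepsilon^2}.$$

*Proof.* Let $\sigma_i$ be $\sigma$ with qubits $i+1,\dots,m$ replaced by maximally mixed ones. Then $\sigma_0=\tau$, $\sigma_m=\sigma$ and $\operatorname{Tr}_i(\sigma_i-\sigma_{i-1})=0$. Since $\sigma_{i-1}$ acts trivially on qubit $i$, we have $D(\sigma_i\|\sigma_{i-1})=S(\sigma_{i-1})-S(\sigma_i)$. The Cauchy–Schwarz and Pinsker inequalities give Marton's inequality,
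$$\overline W_1(\sigma,\tau)^2\le\frac1{4m}\sum_i\|\sigma_i-\sigma_{i-1}\|_1^2\le\frac{\log d-S(\sigma)}{2m}.$$
The estimate has spectrum $\bar\lambda$, so failure requires $\log d-H(\bar\lambda)\ge2m\varepsilon^2$. By (4), each such label has probability
$$d^{-n}\dim\mathcal P_\lambda\dim\mathcal Q_\lambda\le(n+1)^{d(d-1)/2}e^{-2nm\varepsilon^2}.$$
Sum over the at most $(n+1)^d$ labels. ∎

**Lemma 6.2 (Lower bound for the PGM).** *For every true state $\rho$, all $n\ge1$ and $0<\varepsilon<1/4$,*
$$\mathbb P_n^{\rm PGM}\big[\overline W_1(\sigma,\rho)\ge\varepsilon\big]\ge\varepsilon^{d^2-1}(1-4\varepsilon)^n.$$

*Proof.* Let $T=\pm\frac1m\sum_j\mathsf Z_j$, where $\mathsf Z_j$ is the Pauli $Z$ operator on qubit $j$. Choose the sign so that $\operatorname{Tr}T\rho\le0$, and let $\pi$ be a state with $\operatorname{Tr}T\pi=1$. Consider the set
$$B:=(1-4\varepsilon)\rho+3\varepsilon\pi+\varepsilon\,\mathcal D_d\ \subset\ \mathcal D_d.$$
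It is a translate of $\varepsilon\mathcal D_d$, so $\mu(B)=\varepsilon^{d^2-1}$.

*Every $\sigma\in B$ is a failure.* For any decomposition in (1), $\operatorname{Tr}\mathsf Z_jX_i=0$ when $j\ne i$. Hence $\operatorname{Tr}TX_i\le\|X_i\|_1/m$, and
$$2\overline W_1(\sigma,\rho)\ge\operatorname{Tr}T(\sigma-\rho)\ge-4\varepsilon\operatorname{Tr}T\rho+3\varepsilon-\varepsilon\ge2\varepsilon.$$

*The output density is at least $(1-4\varepsilon)^n$ on $B$.* With respect to $\mu$, this density is
$$p(\sigma)=\operatorname{Tr}\big[\sigma^{\otimes n}\,\Omega^{-1/2}\rho^{\otimes n}\Omega^{-1/2}\big].$$
On $B$ we have $\sigma\ge(1-4\varepsilon)\rho$. Hence $\sigma^{\otimes n}\ge(1-4\varepsilon)^n\rho^{\otimes n}$ and $p(\sigma)\ge(1-4\varepsilon)^np(\rho)$. Put $Y=\Omega^{-1/4}\rho^{\otimes n}\Omega^{-1/4}$. Since $\operatorname{Tr}\Omega=1$, Cauchy–Schwarz gives
$$1=\big(\operatorname{Tr}\Omega^{1/2}Y\big)^2\le\operatorname{Tr}\Omega\cdot\operatorname{Tr}Y^2=p(\rho).$$
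Integrating $p$ over $B$ proves the lemma. ∎

*Proof of Theorem 1.2.* Put $L=\log(1/\delta)$ and $u=L/(2d^2)$. The hypothesis says that $(2d/\varepsilon)^2\le e^u$.

*Keyl's protocol.* Take $n=\lceil L/(m\varepsilon^2)\rceil$. Since $L/(m\varepsilon^2)\ge2$,
$$n+1\le\frac{2L}{m\varepsilon^2}\le u\,(2d/\varepsilon)^2\le e^{2u}=e^{L/d^2}.$$
By Lemma 6.1 the failure probability is at most $e^Le^{-2L}=\delta$. Thus $N_{\rm Keyl}\le2L/(m\varepsilon^2)$.

*The PGM.* The hypotheses give $\varepsilon^{d^2-1}\ge e^{-L/4}$ and $-\log(1-4\varepsilon)\le4\varepsilon/(1-4\varepsilon)\le6\varepsilon$. By Lemma 6.2 the failure probability with $n$ copies is at least $e^{-L/4-6\varepsilon n}$. This exceeds $\delta$ unless $n\ge L/(8\varepsilon)$. Thus $N_{\rm PGM}\ge L/(8\varepsilon)$, at every true state.

The ratio at $\tau$ is therefore at least $\varepsilon m/16$, and $m\ge\log d$. ∎

## Appendix A. Dimension and Schur-polynomial bounds

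The formulas of Weyl and Frobenius [FH91, Lectures 4 and 6] can be written as
$$\dim\mathcal Q_\lambda=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i},\qquad\dim\mathcal P_\lambda=\binom n{\lambda_1,\dots,\lambda_d}\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{\lambda_i+j-i}.$$
The factors of the first product lie in $[1,n+1]$, and those of the second in $[(n+1)^{-1},1]$. The multinomial coefficient lies between $(n+1)^{-d}e^{nH(\bar\lambda)}$ and $e^{nH(\bar\lambda)}$ [CT06, Theorem 11.1.3]. This gives (4).

The character $s_\lambda(X)$ is a sum of $\dim\mathcal Q_\lambda$ monomials $\prod_it_i^{\alpha_i}$, one for each weight $\alpha$ counted with multiplicity. The weights include $\lambda$ and are all majorized by it. As $t$ is nonincreasing, $\alpha=\lambda$ gives the largest monomial, which proves (5).

The vector $\phi_\lambda$ can be realized as the tensor product, over $k$, of $\lambda_k-\lambda_{k+1}$ copies of the unit vector $e_1\wedge\dots\wedge e_k$. The expectation of $X^{\otimes k}$ in that vector is $\Delta_k(X)$, which proves (6).

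## Appendix B. Comparison of the divergences

*Proof of Proposition 2.1.* Choose a basis in which $\sigma=\operatorname{diag}(x)$, and let $r=\ell(x)$. For $R\subseteq\{1,\dots,d\}$, write $x_R=\prod_{i\in R}x_i$, and let $\rho_R$ be the corresponding principal submatrix. Put $[k]=\{1,\dots,k\}$ and
$$b_k(\beta):=\frac{a_1\cdots a_k}{x_{[k]}^\beta}\qquad(k\le r).$$
If $\ell(y)>r$, then $F_\beta(y,\sigma)=0$ because $\operatorname{rank}A\le r$. If $\ell(y)\le r$, then (2) gives
$$F_\beta(y,\sigma)=e^{H(y)-\beta D(y\|x)}\prod_{k\le r}b_k(\beta)^{y_k-y_{k+1}}.\tag{12}$$

The positive semidefinite matrix $\wedge^kA$ has top eigenvalue $a_1\cdots a_k$. Its diagonal entries are $x_R^\beta\det\rho_R$ for $|R|=k$. The top eigenvalue lies between any diagonal entry and the trace, so
$$\Delta_k(\rho)\le b_k(\beta)\le\sum_{|R|=k}\Big(\frac{x_R}{x_{[k]}}\Big)^\beta\det\rho_R\le\operatorname{Tr}\wedge^k\rho\le1.\tag{13}$$

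*Ordering.* Taking $y=x$ in (12) and using the first inequality of (13),
$$\max_yF_\beta(y,\sigma)\ge F_\beta(x,\sigma)\ge G(x,\mathbb 1).$$
By (3), this says $I_{\beta,\beta}\le I_{\beta,\infty}\le D_R$.

*Limits.* It remains to show that $\limsup_{\beta\to\infty}\max_yF_\beta(y,\sigma)\le G(x,\mathbb 1)$. Call $k$ a *gap* if $x_k>x_{k+1}$. At a gap, $x_R<x_{[k]}$ for every $k$-set $R\ne[k]$, so (13) gives $b_k(\beta)\to\Delta_k(\rho)$.

Take a sequence $\beta\to\infty$ realizing the limit superior, and maximizers $y^{(\beta)}$ with $\ell(y^{(\beta)})\le r$. After passing to a subsequence, $y^{(\beta)}\to y^*$.

If $y^*\ne x$, then $D(y^{(\beta)}\|x)\to D(y^*\|x)>0$. Since $b_k\le1$, the right side of (12) tends to $0$.

If $y^*=x$, bound the factors of (12) at non-gaps by $1$. At each gap the exponent has the positive limit $x_k-x_{k+1}$. So that factor tends to $\Delta_k(\rho)^{x_k-x_{k+1}}$, even when $\Delta_k(\rho)=0$. The prefactor is at most $e^{H(y^{(\beta)})}$, which tends to $e^{H(x)}$. The limit superior is therefore at most $G(x,\mathbb 1)$. ∎

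**Example.** Both inequalities can be strict for every $\beta$. Take $d=2$ and $x_1>x_2>0$, and let $\rho>0$ have diagonal $x$ and a nonzero off-diagonal entry. Then $A$ has diagonal entries $x_i^{1+\beta}$ and is not diagonal, so $a_1>x_1^{1+\beta}$ and $a_2<x_2^{1+\beta}$. AM–GM is thus strict at $y=x$, giving $I_{\beta,\beta}<I_{\beta,\infty}$. Also $b_1>\Delta_1(\rho)$, giving $I_{\beta,\infty}<D_R$.
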